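\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Property}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\M}{\mathcal{M}_\phi}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{Continuous \textit{indetermination} and a zero--one law\\ for maximum entropy couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two densities on $[0,1]$ can be coupled by minimizing $\int\phi(\pi)$, with $\phi$ strictly convex and differentiable. Shannon entropy gives independence and least squares gives indetermination. We let the margins range over all densities and prove a zero--one law: either every optimal coupling is dominated by a fixed multiple of some product density, or the copulas of the optimal couplings are dense among all copulas. The first case forces $\phi(t)=\kappa t\log t+O(t\log\log t)$ at infinity for some $\kappa>0$, and we characterize it explicitly under a monotonicity assumption on the remainder. Least squares, like every R\'enyi entropy of order $\alpha\in(0,\infty)\setminus\{1\}$, therefore falls in the second case. There, if the margins are unknown and unrestricted, no test of the maximum entropy hypothesis has power above its level against any density. In the first case the best Bahadur slope is twice the mutual information, up to an additive constant. Finally, margins bounded by $K$ allow a mutual information of at most $\log\log K+O(1)$, which is sharp for the R\'enyi entropies above.
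\end{abstract}

\section{Introduction}

The maximum entropy principle is a standard way to choose a joint law when only its margins are known. Given densities $f$ and $g$ on $[0,1]$ and a convex function $\phi$, it selects the coupling $\pi$ which minimizes $\int\phi(\pi)$. The choice $\phi(t)=t\log t$ returns the product $f(x)g(y)$. Other choices create a dependence that was not part of the data. This paper determines how far that dependence can go, and whether observations can ever refute it.

We start from \textit{indetermination}. Csisz\'ar's axioms \cite{Cs} single out two selection rules, Shannon entropy and least squares. Bertrand, Broniatowski and Marcotorchino \cite{BBM} study the second one, $\phi(t)=t^2$, for continuous margins. Under the condition
\begin{equation}\label{eq:cond}
\min f+\min g\ge 1
\end{equation}
the optimal coupling is $\pi^+(x,y)=f(x)+g(y)-1$. They show that its copula changes with the margins, bound its distance to the independence copula, and study the Bahadur slope of a test of $\pi^+$ with known margins. Condition \eqref{eq:cond} is strong: its discrete form holds for an exponentially small proportion of the margins \cite{Be}. This leaves three questions. Which copulas arise when the margins are free? Can the hypothesis be tested when they are unknown? Do the answers set least squares and Shannon entropy apart from the other entropies?

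Earlier work, as far as we know, takes two other directions. The first computes the optimum for given margins: see \cite{CR,Be} for least squares on finite tables, \cite{GMZ} for $L^p$ norms, and \cite{PM} for copulas derived from several entropies. The second asks whether the optimum should factorize \emph{exactly}. This goes back to the system independence axiom of Shore and Johnson \cite{SJ}. It is the subject of a continuing debate on whether the correlations created by R\'enyi and Tsallis entropies are a bias \cite{PGLD} or a legitimate model \cite{JK,SI}. Exact factorization singles out Shannon entropy, but says nothing about how badly the other entropies may fail.

We show that the failure is either uniformly bounded or total. For every strictly convex differentiable $\phi$, with two margins ranging over all densities on $[0,1]$, exactly one of the following holds (Theorem~\ref{th:01}).
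\begin{itemize}
\item $\phi$ is \emph{tame}: there is a constant $C$ such that each optimal coupling is at most $C$ times a product density.
\item $\phi$ is \emph{universal}: every copula is a uniform limit of copulas of optimal couplings.
\end{itemize}
Tame entropies are very close to Shannon's. Theorem~\ref{th:growth} shows that for some $\kappa>0$ and $B<\infty$ they satisfy
\[
-B\le \kappa\log t-\phi'(t)\le B\log\log t\qquad\text{for large }t,
\]
and gives an explicit necessary and sufficient condition when this remainder is eventually monotone. For instance, the slope $\phi'(t)=\log t-\log\log t$ at infinity is tame, whereas $\log t+\log\log t$ is universal. Least squares is universal. The copulas of \cite{BBM} still have a distinguished place: unless the remainder is bounded, all of them appear as limits. Theorem~\ref{th:spread} measures the effect of bounding the margins by $K$. The mutual information is then at most $\log\log K+O(1)$ for every $\phi$, and each R\'enyi entropy of finite positive order $\alpha\neq1$ reaches this value up to a constant.

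The dichotomy also decides the testing problem with unknown, unrestricted margins (Theorem~\ref{th:test}). If $\phi$ is universal, no test has power above its level against any density, whatever the sample size. If $\phi$ is tame, the best Bahadur slope is twice the mutual information of the alternative, up to an additive constant. Thus, among these maximum entropy hypotheses, \emph{only those of Shannon growth can be refuted by data without an assumption on the margins}. The negative half is of the same kind as the theorem of Shah and Peters \cite{SP} on conditional independence. Ram and Ramdas \cite{RR} describe the optimal slope for an arbitrary composite hypothesis, and show that it can be smaller than the relative entropy to the hypothesis suggests. For universal entropies it vanishes at every density.

Section~\ref{sec:cop} attaches a rank to each entropy, proves the zero--one law and bounds the distance to independence. Section~\ref{sec:test} deals with tests. The growth analysis is carried out in Appendix~\ref{app}.

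\section{Maximum entropy couplings}\label{sec:cop}

\subsection{Coupling rule}

Let $S=[0,1]^2$ and write $|A|$ for Lebesgue measure. A density is a finite-valued Borel probability density, identified with its law. The margins of a law $P$ are $P_1$ and $P_2$. We write $D$ for the Kullback--Leibler divergence and $I(P)=D(P\|P_1\otimes P_2)$ for the mutual information. The \emph{$N$-table} of $P$ lists the masses of the cells of the regular $N\times N$ grid, and $P^{(N)}$ is the density which has the same table and is constant on each cell.

We use three standard facts. One has $I(P)\le D(P\|q_1\otimes q_2)$ for every product law. The functional $I$ is weakly lower semicontinuous. Finally, $I(P)$ is at least the mutual information of any of its tables, and is the increasing limit of those of its $2^m$-tables.

\begin{mydef}[Maximum entropy coupling]
An \emph{entropy function} is a strictly convex differentiable function $\phi:(0,\infty)\to\mathbb R$. The values $\phi(0)$, $\phi'(0)$ and $\phi'(\infty)$ are defined as limits and may be infinite. We denote by $\M$ the set of densities $\pi$ on $S$ for which $\int\phi(\pi)$ is finite and minimal among the densities with the same margins as $\pi$.
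\end{mydef}

The R\'enyi and Tsallis entropies of order $\alpha$ correspond to $\phi(t)=t^\alpha$ for $\alpha>1$ and to $\phi(t)=-t^\alpha$ for $0<\alpha<1$. We never need a minimizer to exist for all margins. Let $h$ be the inverse of $\phi'$, extended by $h(z)=0$ for $z\le\phi'(0)$. It is nondecreasing on $(-\infty,\phi'(\infty))$. We also set
\[
\ell(s)=\phi'(e^s),
\]
a continuous, strictly increasing function which is affine for Shannon entropy.

The first part of the next lemma rests on the observation of \cite{BBM} that an additive function has the same average under all couplings. The second part is a form of cyclical monotonicity.

\begin{lemma}[Optimality conditions]\label{lem:opt}
\leavevmode
\begin{enumerate}
\item[(a)] Let $a,b$ be step functions with $a(x)+b(y)<\phi'(\infty)$ on $S$. If $\pi(x,y)=h(a(x)+b(y))$ has integral $1$, then $\pi\in\M$.
\item[(b)] Let $\pi\in\M$ and $m\ge2$. For almost every $(x_i,y_i)_{i\le m}\in S^m$ such that all $\pi(x_i,y_i)$ are positive,
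\begin{equation}\label{eq:cyc}
\sum_{i=1}^m\phi'(\pi(x_i,y_i))\le\sum_{i=1}^m\phi'(\pi(x_i,y_{i+1})),\qquad y_{m+1}=y_1 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $\pi$ vanishes somewhere, then $\phi'(0)$ is finite, and so is $\phi(0)$. Hence $\int\phi(\pi)$ is finite. For any density $\pi'$, convexity gives $\phi(\pi')\ge\phi(\pi)+(a+b)(\pi'-\pi)$ pointwise. The last term has integral zero when the margins agree.

(b) Suppose that \eqref{eq:cyc} fails on a set of positive measure. By continuity of $\phi'$ there are $\eta>0$ and a set $E\subset S^m$ of positive measure on which $2\eta\le\pi(x_i,y_i)\le1/\eta$, $\pi(x_i,y_{i+1})\le1/\eta$ and
\[
\sum_i\phi'(\pi(x_i,y_i)-\eta)>\sum_i\phi'(\pi(x_i,y_{i+1})+\eta).
\]
Let $\mu$ be the sum over $i$ of the densities of the images of Lebesgue measure on $E$ under the projections $(x_i,y_i)$. Define $\nu$ in the same way from the projections $(x_i,y_{i+1})$. The functions $\mu$ and $\nu$ are at most $m$ and have the same margins. So $\pi'=\pi+\frac\eta m(\nu-\mu)$ is a density with the margins of $\pi$. Subtracting $\frac\eta m\mu$ and then adding $\frac\eta m\nu$, we get by convexity
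\[
\phi(\pi')-\phi(\pi)\le\frac\eta m\big(\nu\,\phi'(\pi+\eta)-\mu\,\phi'(\pi-\eta)\big)\quad\text{a.e.}
\]
The right-hand side is bounded, and its integral is negative by the choice of $E$. This contradicts optimality.
\end{proof}

\subsection{Rank of an entropy}

\begin{mydef}[Ladder and rank]
Let $k\ge1$ be an integer and $L\ge1$. A \emph{$(k,L)$-ladder} is a family of $k$ pairs $(u_i,v_i)\in[L,\infty)^2$ for which there are real numbers $a_i,b_i$, called potentials, with
\begin{equation}\label{eq:ladder}
a_i+b_i=\ell(u_i+v_i),\qquad a_i+b_j\le\ell(u_i+v_j-L)\quad(i\ne j).
\end{equation}
The \emph{rank} $\rk\phi\in\{1,2,\dots,\infty\}$ is the supremum of the $k$ such that $(k,L)$-ladders exist for every $L$.
\end{mydef}

To interpret \eqref{eq:ladder}, put the constant density $h(a_i+b_j)$ on a rectangle with sides $e^{-u_i}$ and $e^{-v_j}$. Its mass is $1$ if $i=j$ and at most $e^{-L}$ otherwise. A ladder is a quantitative version of a tropically nonsingular minor \cite{DSS} of the kernel $\log h(a+b)$.

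A ladder remains one if we delete pairs or decrease $L$. Hence the rank is finite if and only if some $(k,L)$ admits no ladder. The potentials can be eliminated by the classical argument of Rockafellar \cite{Ro}.

\begin{lemma}[Cycle criterion]\label{lem:cycle}
Pairs $(u_i,v_i)\in[L,\infty)^2$ form a ladder if and only if, for all distinct indices $i_1,\dots,i_m$ with $m\ge2$ and $i_{m+1}=i_1$,
\begin{equation}\label{eq:lcyc}
\sum_{n=1}^m\ell(u_{i_n}+v_{i_n})\le\sum_{n=1}^m\ell(u_{i_n}+v_{i_{n+1}}-L).
\end{equation}
\end{lemma}

\begin{proof}
Summing \eqref{eq:ladder} gives \eqref{eq:lcyc}. Conversely, give the arc $i\to j$ the weight $w_{ij}=\ell(u_i+v_j-L)-\ell(u_j+v_j)$. By \eqref{eq:lcyc} no cycle has negative weight. Let $a_i$ be the least weight of a path starting at $i$, the empty path included. Then $a_i\le w_{ij}+a_j$, and we take $b_j=\ell(u_j+v_j)-a_j$.
\end{proof}

\subsection{Construction of margins from a ladder}

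\begin{prop}[Attainable laws]\label{prop:mix}
If $\rk\phi\ge k$, every mixture of $k$ product laws on $S$ is a weak limit of members of $\M$ whose margins are positive step functions. If $\rk\phi=\infty$, the copulas $\min(x,y)$ and $\max(x+y-1,0)$ are uniform limits of copulas of such members with, in addition, monotone margins.
\end{prop}

\begin{proof}
Consider $\sum_{i=1}^k\lambda_i\,\mu_i\otimes\nu_i$, where we may assume that all $\lambda_i>0$. Take a $(k,L)$-ladder with its potentials, with $L$ so large that $\eps=e^{-L}$ satisfies $k\eps<1/2$. For $\theta\in[1/2,1]$, consider two partitions $A_0,\dots,A_k$ and $B_0,\dots,B_k$ of $[0,1]$ into finite unions of intervals, with
\[
|A_i|=\theta\lambda_ie^{-u_i},\qquad |B_i|=e^{-v_i}\qquad(1\le i\le k).
\]
These lengths are at most $\eps$. Set
\[
a_0=\phi'(\eps)-\max_{j\ge1}b_j,\qquad b_0=\phi'(\eps)-\max_{i\ge1}a_i .
\]
Since $a_i+b_i>\phi'(\eps)$, we have $a_0<a_i$ and $b_0<b_i$ for $i\ge1$. Define $\pi=h(a_i+b_j)$ on $A_i\times B_j$ for $0\le i,j\le k$.

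For distinct $i,j\ge1$, the block $A_i\times B_i$ has mass $\theta\lambda_i$ and the block $A_i\times B_j$ has mass at most $\lambda_i\eps$. On the blocks with an index $0$ we have $\pi\le\eps$. The total mass thus lies in $[\theta,\theta+k\eps]$. It depends only on the lengths and is continuous in $\theta$, so it equals $1$ for some $\theta\in[1-k\eps,1]$, which we fix. Then $\pi\in\M$ by Lemma~\ref{lem:opt}(a). Its margins are positive, also on $A_0$ and $B_0$, because $\pi=\eps$ on one block of row $0$ and one block of column $0$. If $U_A$ is the uniform law on $A$, then
\begin{equation}\label{eq:TV}
\pi\ \ge\ (1-k\eps)\sum_{i=1}^k\lambda_i\,U_{A_i}\otimes U_{B_i}.
\end{equation}

We are still free to place the sets. Cut $[0,1]$ into $N=\lfloor1/(k\eps)\rfloor$ equal intervals. Each interval $J$ has length at least $k\eps$, so we can give $A_i$ a part of $J$ of length $|A_i|\mu_i(J)$, disjointly for $1\le i\le k$. Do the same for the $B_i$ with the $\nu_i$. As $L\to\infty$, we have $U_{A_i}\to\mu_i$ and $U_{B_i}\to\nu_i$ weakly, and \eqref{eq:TV} proves the first assertion.

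For the second, start from a $(k^2,L)$-ladder. By the Erd\H os--Szekeres theorem it contains a $(k,L)$-ladder with $a_1\le\dots\le a_k$ and $(b_i)$ monotone. Take $\lambda_i=1/k$ and let $A_0,A_1,\dots,A_k$ be consecutive intervals. Let $B_1,\dots,B_k$ be consecutive intervals, in this order or in the reverse one, and put $B_0$ at the end where $b_i$ is smallest. Both margins are monotone because $h$ is. Let $F,G$ be their distribution functions and $(X,Y)\sim\pi$. By \eqref{eq:TV}, outside an event of probability $k\eps$, we have $|F(X)-G(Y)|\le1/k+2k\eps$ for the first order, and the same bound on $|F(X)+G(Y)-1|$ for the reverse order. Let $L\to\infty$ and then $k\to\infty$.
\end{proof}

\begin{rem}[From laws to copulas]\label{rem:cop}
If densities converge weakly to the law of a copula $\mathbf C$, their copulas $\mathbf C_n$ converge uniformly to $\mathbf C$. Indeed their distribution functions $\mathbf C_n(F_n(x),G_n(y))$ converge uniformly to $\mathbf C$, the margins $F_n,G_n$ converge uniformly to the identity, and copulas are $1$-Lipschitz in each variable.
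\end{rem}

\subsection{Domination under finite rank}

We now go in the opposite direction. If a member of $\M$ is far from every product, a random sample of its rows and columns contains a ladder.

\begin{prop}[Tail bound]\label{prop:tail}
Suppose that there is no $(k,L)$-ladder. Let $\pi\in\M$, let $P$ be any density on $S$, and set $c(x,y)=\pi(x,y)/(P_1(x)P_2(y))$ where the denominator is positive. Then
\[
P(c>R)\le\frac{3ke^L}{\sqrt R}\qquad\text{for all }R>0 .
\]
Consequently $\E_P\log^+c\le\log C$, where $C=9k^2e^{2L+2}$.
\end{prop}

\begin{proof}
Suppose that $p=P(c>R)$ is positive, and draw $k$ independent points $(X_i,Y_i)$ from $P$ conditioned on $\{c>R\}$. The densities of $X_i$ and $Y_i$ are at most $P_1/p$ and $P_2/p$. Writing $c_{ij}=c(X_i,Y_j)$, we obtain
\[
\E\,c_{ij}\le p^{-2}\quad(i\ne j),\qquad \E\,P_1(X_i)^{-1}\le p^{-1},\qquad \E\,P_2(Y_i)^{-1}\le p^{-1}.
\]
Put $z=ke^L/(p\sqrt R)$. By Markov's inequality, with probability at least $1-z^2-2z$ we have simultaneously
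\[
c_{ij}\le Re^{-L}\quad(i\ne j),\qquad P_1(X_i)\ge e^L/\sqrt R,\qquad P_2(Y_i)\ge e^L/\sqrt R .
\]
On this event define $u_i,v_i$ by $e^{u_i}=P_1(X_i)\sqrt{c_{ii}}$ and $e^{v_i}=P_2(Y_i)\sqrt{c_{ii}}$. Since $c_{ii}>R$, we have $u_i,v_i\ge L$ and
\[
\pi(X_i,Y_i)=e^{u_i+v_i},\qquad \pi(X_i,Y_j)=e^{u_i+v_j}\frac{c_{ij}}{\sqrt{c_{ii}c_{jj}}}\le e^{u_i+v_j-L}\quad(i\ne j).
\]
The sample has a density on $S^k$, so \eqref{eq:cyc} holds almost surely along each of its cycles. This gives \eqref{eq:lcyc}, hence a $(k,L)$-ladder. The event must therefore be null. Thus $z^2+2z\ge1$ and $z>1/3$, which is the tail bound. Finally, with $B=3ke^L$,
\[
\E_P\log^+c\le\int_0^\infty\min(1,Be^{-s/2})\,ds=2\log B+2=\log C. \qedhere
\]
\end{proof}

Because $P$ is arbitrary, duality turns this estimate into a pointwise one.

\begin{prop}[Domination]\label{prop:dom}
Suppose that there is no $(k,L)$-ladder, and let $C=9k^2e^{2L+2}$. For each $\pi\in\M$ there are densities $q_1,q_2$ on $[0,1]$ such that
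\begin{equation}\label{eq:dom}
\pi(x,y)\le C\,q_1(x)q_2(y)\quad\text{a.e.}
\end{equation}
\end{prop}

\begin{proof}
Let $(\pi_{ij})$ be the $N$-table of $\pi$. For a probability table $p$ supported on $\{\pi_{ij}>0\}$, with margins $p_{i\cdot}$ and $p_{\cdot j}$, set
\[
\Phi(p)=\sum_{i,j}p_{ij}\log\frac{\pi_{ij}}{p_{i\cdot}\,p_{\cdot j}} .
\]
Apply Property~\ref{prop:tail} to the density $P$ equal to $(p_{ij}/\pi_{ij})\pi$ on the cell $(i,j)$ when $\pi_{ij}>0$, and to zero elsewhere. Its table is $p$, so
\[
\log C\ge \E_P\log c=\sum_{i,j}p_{ij}\log\frac{\pi_{ij}}{p_{ij}}+I(P)\ge\sum_{i,j}p_{ij}\log\frac{\pi_{ij}}{p_{ij}}+I(p)=\Phi(p).
\]
Let $p$ maximize the continuous function $\Phi$. If $\pi_{ij}>0$, the derivative of $\Phi$ along the segment from $p$ to the unit mass at $(i,j)$ is $\log\frac{\pi_{ij}}{p_{i\cdot}p_{\cdot j}}-\Phi(p)$, with the value $+\infty$ if the denominator vanishes. It must be nonpositive. Hence $\pi_{ij}\le Cp_{i\cdot}p_{\cdot j}$ for all $i,j$.

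So $\pi^{(N)}$ is at most $C$ times a product density. Letting $N\to\infty$ along a subsequence, we get $\pi\le C\mu\otimes\nu$ as measures, for two probability laws $\mu,\nu$. As $\pi$ is absolutely continuous, we may replace $\mu$ and $\nu$ by their absolutely continuous parts. Normalizing these parts only increases them.
\end{proof}

\subsection{The zero--one law}

\begin{theorem}[Zero--one law]\label{th:01}
Every entropy function $\phi$ satisfies exactly one of the following.
\begin{itemize}
\item \emph{Tame case,} $\rk\phi<\infty$. There is a constant $C$ such that each $\pi\in\M$ satisfies \eqref{eq:dom} for some densities $q_1,q_2$. In particular $I(\pi)\le\log C$.
\item \emph{Universal case,} $\rk\phi=\infty$. Every probability law on $S$ is a weak limit of members of $\M$ whose margins are positive step functions, and every copula is a uniform limit of their copulas. For the two Fr\'echet--Hoeffding bounds, the margins can be taken monotone.
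\end{itemize}
\end{theorem}

\begin{proof}
If the rank is finite, Property~\ref{prop:dom} applies, and $I(\pi)\le D(\pi\|q_1\otimes q_2)\le\log C$. If it is infinite, we use Property~\ref{prop:mix} and Remark~\ref{rem:cop}, since finitely supported laws are mixtures of products and are weakly dense. The two conclusions are incompatible, because $I$ is lower semicontinuous and is infinite for the uniform law on the diagonal.
\end{proof}

The universal case recalls the density of the shuffles of Min \cite{MST}. Here, however, the approximating couplings cannot be chosen freely, since each one is determined by its margins.

\subsection{Which entropies are tame}

We call \emph{indetermination copula} the copula of $\pi^+=f+g-1$, for margins satisfying \eqref{eq:cond}. With $m=\min f$ we have $\pi^+=(f(x)-m)+(g(y)-1+m)$, and both terms are nonnegative. An indetermination copula is thus a mixture of two product laws.

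\begin{theorem}[Growth of tame entropies]\label{th:growth}
Let $\phi$ be an entropy function and $\ell(s)=\phi'(e^s)$.
\begin{enumerate}
\item[(i)] If $\phi$ is tame, then $\kappa=\lim_{s\to\infty}\ell(s)/s$ exists in $(0,\infty)$, and for some $B$ the remainder $\delta(s)=\kappa s-\ell(s)$ satisfies
\[
-B\le\delta(s)\le B\log s\qquad(s\ge2).
\]
In particular $\phi(t)=\kappa t\log t+O(t\log\log t)$ as $t\to\infty$.
\item[(ii)] Suppose that $\kappa$ exists in $(0,\infty)$ and that $\delta$ is eventually monotone. Then $\phi$ is tame if and only if, on $[0,\infty)$, $\delta(s)$ is bounded below and $\delta(2s)-\delta(s)$ is bounded above. In that case $\rk\phi\le2$.
\item[(iii)] $\rk\phi=1$ if and only if $\kappa s-\ell(s)$ is bounded on $[0,\infty)$ for some $\kappa>0$. For every other $\phi$, each indetermination copula is a uniform limit of copulas of members of $\M$.
\end{enumerate}
\end{theorem}

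\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\paragraph{Examples.} In the table, $\beta$ is any positive number.
\begin{center}
\begin{tabular}{llc}
\hline
$\phi'(t)$ for large $t$ & entropy & rank\\ \hline
$\log t+1$ & Shannon & $1$\\
$\log t-\beta\log\log t$ & & $2$\\
$\log t-(\log\log t)^{1+\beta}$ & & $\infty$\\
$\log t+\beta\log\log t$ & & $\infty$\\
$2t$ & least squares & $\infty$\\
$\operatorname{sign}(\alpha-1)\,\alpha t^{\alpha-1}$, $0<\alpha\ne1$ & R\'enyi, Tsallis & $\infty$\\
$-1/t$ & Burg & $\infty$\\
$\log\frac t{1+t}$ & Bose--Einstein & $\infty$\\ \hline
\end{tabular}
\end{center}
The first two lines show that neither bound in (i) can be improved in order of magnitude. Under the monotonicity assumption of (ii), only three ranks occur: $1$, the rank of independence; $2$, at which the indetermination copulas appear; and $\infty$.

\subsection{Maximal spread under bounded margins}

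Universality needs margins with high peaks. We now find how high they must be.

\begin{theorem}[Bounded margins]\label{th:spread}
Let $K\ge1$. For every entropy function $\phi$, each $\pi\in\M$ whose margins are at most $K$ satisfies \eqref{eq:dom} with $C=16(1+\log K)$. For the R\'enyi entropy of order $\alpha\in(0,\infty)\setminus\{1\}$, and $K\ge3$,
\[
\sup\{I(\pi):\ \pi\in\M,\ \pi_1\le K,\ \pi_2\le K\}=\log\log K+O_\alpha(1).
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $f,g$ be the margins of $\pi$. By \eqref{eq:cyc} with $m=2$, the inequalities $\pi(x,y)>\pi(x,y')$ and $\pi(x',y')>\pi(x',y)$ hold together only on a null set. So for almost every $(y,y')$, one of the functions $\pi(\cdot,y)$ and $\pi(\cdot,y')$ dominates the other a.e. Comparing their integrals, $g(y')\ge g(y)$ implies $\pi(\cdot,y')\ge\pi(\cdot,y)$ a.e. (For least squares on tables, this monotonicity is in \cite{Be}.) Put
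\[
\xi(x)=|\{f\ge f(x)\}|,\qquad\zeta(y)=|\{g\ge g(y)\}| .
\]
Integrating in $y'$ gives $\zeta(y)\pi(x,y)\le f(x)$ a.e., and symmetrically $\xi(x)\pi(x,y)\le g(y)$. In particular $\pi\le K/\sqrt{\xi\zeta}$. Separating the cases $\zeta\ge1/K$, $\xi\ge1/K$ and the remaining one, we get
\[
\pi\le f(x)\min\Big(K,\frac1{\zeta(y)}\Big)+\min\Big(K,\frac1{\xi(x)}\Big)g(y)+K\,\frac{\mathbf 1_{\xi(x)<1/K}}{\sqrt{\xi(x)}}\,\frac{\mathbf 1_{\zeta(y)<1/K}}{\sqrt{\zeta(y)}} .
\]
We have $|\{\zeta\le t\}|\le t$, so $\int\Psi(\zeta)\le\int_0^1\Psi$ for every nonincreasing $\Psi\ge0$, and the same holds for $\xi$. The three products above therefore have masses at most $1+\log K$, $1+\log K$ and $4$. Now
\[
\sum_iC_i\,\mu_i\otimes\nu_i\le\Big(\sum_i\sqrt{C_i}\,\mu_i\Big)\otimes\Big(\sum_i\sqrt{C_i}\,\nu_i\Big),
\]
so $\pi$ is dominated by one product of mass at most $(2\sqrt{1+\log K}+2)^2\le16(1+\log K)$.

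\emph{Lower bound.} Put $p=1/|\alpha-1|$ and fix $k\ge1$. We take disjoint intervals $A_1,\dots,A_k$ and let $\pi$ vanish outside $(\bigcup_i A_i)^2$. On $A_i\times A_j$ we define it, up to normalization, as follows.
\begin{itemize}
\item If $\alpha>1$, take $|A_i|=2^{-i}$ and $\pi\propto(i+j-k)_+^p$. The mass of the block is proportional to $w(d)=d_+^p2^{-d}$, where $d=i+j-k$.
\item If $\alpha<1$, so that $p>1$, take $|A_i|=2^{-pi}$ and $\pi\propto(4^{-i}+4^{-j})^{-p}$. The mass of the block is proportional to $w(d)=(2^d+2^{-d})^{-p}$, where $d=i-j$.
\end{itemize}
In both cases $\pi$ has the form $h(a+b)$ on $(\bigcup_i A_i)^2$, and every coupling of its margins vanishes elsewhere. The proof of Lemma~\ref{lem:opt}(a) gives $\pi\in\M$.

The sequence $w$ decays exponentially and does not depend on $k$. Each value of $d$ occurs at most once per row and per column. One value, $d=1$ or $d=0$ respectively, occurs $k$ times. Hence, for a constant $B=B(\alpha)$, each row and each column has mass at most $B/k$, and the law of $d$ is at most $Bw$. The Shannon entropies of the indices then satisfy $H(j)\ge\log(k/B)$ and $H(j\mid i)\le H(d)=O_\alpha(1)$. Thus $I(\pi)\ge\log k-O_\alpha(1)$. The margins are at most $B/|A_k|=e^{O_\alpha(k)}$, so for large $K$ we can take $k$ proportional to $\log K$. Bounded $K$ is covered by the constant.
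\end{proof}

\section{Testing a maximum entropy hypothesis}\label{sec:test}

We observe independent points $W_1,\dots,W_n$ of $S$ with a common density $P$, and wish to test
\[
H_0:\ P\in\M .
\]
The margins are not specified. For Shannon entropy this is a test of independence. For least squares it is a test of indetermination, freed from \eqref{eq:cond}.

\subsection{Notations and a basic lemma}

A test is a measurable function $\psi:S^n\to[0,1]$, the probability of rejection. A sequence of measurable functions $L_n:S^n\to[0,1]$ is \emph{valid} if $\Prob_\pi(L_n\le\eps)\le\eps$ for all $n$, all $\eps\ge0$ and all $\pi$ in the null hypothesis. Its Bahadur slope at $P$ is the almost sure limit of $-\frac2n\log L_n$ under $P$ \cite{Ba}. We bound the lower and upper limits, so that no convergence has to be assumed.

The next lemma hides the fine structure of a law by moving it at random inside small cells. A similar device is used in \cite{SP}.

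\begin{lemma}[Weak limits cannot be rejected]\label{lem:weak}
Let $Q$ be a density which is a weak limit of members of $\M$. For every $n$ and every test $\psi$,
\[
\E_Q\psi\le\sup_{\pi\in\M}\E_\pi\psi .
\]
\end{lemma}

\begin{proof}
Cut $[0,1]$ into $N$ equal intervals. Let $\sigma$ be the random bijection which rotates each interval, modulo its length, by an independent uniform amount, and let $\tau$ be an independent copy of $\sigma$. These maps preserve Lebesgue measure. So the image of $\pi\in\M$ under $(\sigma,\tau)$ is again in $\M$.

Let $E_N\subset S^n$ be the set of samples whose abscissas lie in distinct intervals and whose ordinates do too. For a given sample in $E_N$, the $n$ rotated points are independent and uniform in their cells. Averaging over $\sigma$ and $\tau$, we find for each $\pi\in\M$
\[
\sup_{\pi'\in\M}\E_{\pi'}\psi\ \ge\ \int_{E_N}\psi(w)\prod_{i=1}^n\pi^{(N)}(w_i)\,dw .
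\]
Let $\pi\to Q$ weakly. The boundaries of the cells are $Q$-null, so the inequality holds with $Q^{(N)}$ in place of $\pi^{(N)}$. As $N\to\infty$, $Q^{(N)}\to Q$ in $L^1$ and $\mathbf 1_{E_N}\to1$ almost everywhere, which concludes the proof.
\end{proof}

\subsection{Definition of the statistic}

Let $N_n$ be the largest power of two not exceeding $n^{1/3}$, and let $t_n$ be the mutual information of the empirical $N_n$-table. This is the likelihood ratio statistic for independence on a slowly refined grid, in the manner of Tusn\'ady \cite{Tu}. For a constant $C\ge1$ we set
\begin{equation}\label{eq:Ln}
L_n^C=\min\Big(1,\ (n+1)^{N_n^2}\,e^{-n(t_n-\log C)}\Big).
\end{equation}

\subsection{Bahadur slope}

\begin{theorem}[Testability]\label{th:test}
Let $\phi$ be an entropy function and $P$ any density on $S$.
\begin{enumerate}
\item[(i)] If $\phi$ is universal, every test of level $\eps$ under $H_0$ has power at most $\eps$ against $P$, for every sample size. Every valid sequence has Bahadur slope $0$ at $P$.
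\item[(ii)] If $\phi$ is tame with constant $C$, then $(L_n^C)$ is valid and, almost surely under $P$,
\[
\liminf_n-\frac2n\log L_n^C\ge2I(P)-2\log C .
\]
Every valid sequence satisfies $\limsup_n-\frac2n\log L_n\le2I(P)$ almost surely.
\item[(iii)] For any $\phi$, if $H_0$ is restricted to margins at most $K$, the assertions on $(L_n^C)$ in (ii) hold with $C=16(1+\log K)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The statement on the power in (i) follows from Theorem~\ref{th:01} and Lemma~\ref{lem:weak}.

For the upper bounds on the slope we use the argument of Bahadur and Raghavachari \cite{Ba,Ra}. Let $Q$ be a density in the weak closure of $\M$, and let $(L_n)$ be valid. By Lemma~\ref{lem:weak}, $\Prob_Q(L_n\le\eps)\le\eps$. For $D(P\|Q)<t'<t$ we deduce
\[
\Prob_P\Big(L_n\le e^{-nt},\ \prod_{i\le n}P(W_i)\le e^{nt'}\prod_{i\le n}Q(W_i)\Big)\le e^{-n(t-t')}.
\]
By the law of large numbers, the second condition almost surely holds for all large $n$. The Borel--Cantelli lemma then gives $\limsup-\frac1n\log L_n\le D(P\|Q)$. In case (i) we take $Q=P$. In case (ii) we take $Q=P_1\otimes P_2$, which is allowed by Property~\ref{prop:mix} with $k=1$.

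Next, let $\pi$ satisfy \eqref{eq:dom}. Denote by $\widehat p$ the empirical $N_n$-table, and by $\bar\pi$ and $\bar q$ the $N_n$-tables of $\pi$ and $q_1\otimes q_2$. The table $\bar q$ is a product, so
\[
D(\widehat p\,\|\,\bar\pi)\ge D(\widehat p\,\|\,\bar q)-\log C\ge t_n-\log C .
\]
The method of types \cite[Theorem 11.2.1]{CT} gives $\Prob_\pi(D(\widehat p\,\|\,\bar\pi)\ge t)\le(n+1)^{N_n^2}e^{-nt}$. Hence \eqref{eq:Ln} is valid in case (ii) by Theorem~\ref{th:01}, and in case (iii) by Theorem~\ref{th:spread}.

Finally, for fixed $m$ and large $n$, $t_n$ is at least the mutual information of the empirical $2^m$-table. Under $P$, the latter converges almost surely to that of the $2^m$-table of $P$. Thus $\liminf t_n\ge I(P)$. Since $N_n^2\log(n+1)=o(n)$, the lower bound on the slope follows.
\end{proof}

\begin{rem}[Role of the condition on the margins]
Under \eqref{eq:cond}, $\pi^+$ is a mixture of two products. The inequality on sums of products used for Theorem~\ref{th:spread} shows that it satisfies \eqref{eq:dom} with $C=2$. The restricted hypothesis of \cite{BBM} can therefore be refuted even when the margins are unknown. By (i), this is due to the restriction: least squares optimality alone cannot be refuted.
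\end{rem}

\section{Conclusion}

The dependence of the indetermination copula on its margins, observed in \cite{BBM}, becomes total when the margins are free, since every copula is then a limit. The same happens for every entropy function which is not of the form $\kappa t\log t+O(t\log\log t)$ at infinity, and there is no intermediate behaviour between this and uniform domination by products. The same alternative decides whether the maximum entropy hypothesis can be refuted with unknown margins. It gives a reason to prefer Shannon growth which does not postulate that independent systems must factorize.

We have treated two margins only. Moreover, when the remainder $\delta$ oscillates within the bounds of Theorem~\ref{th:growth}(i), finiteness of the rank is still the exact criterion for tameness, but we do not have a closed form for it.

\appendix
\section{Proof of Theorem~\ref{th:growth}}\label{app}

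In the first three parts we fix $(k,L)$ for which there is no ladder, and prove (i). The last two parts prove (ii) and (iii).

\subsection{The function $\ell$ is unbounded}

Suppose that $\ell$ increases to a finite limit $\omega$. Take $u_i=v_i=s_i\ge L$ and $a_i=b_i=\ell(2s_i)/2$. For $i<j$,
\[
a_i+b_j=a_j+b_i<\tfrac12\big(\ell(2s_i)+\omega\big),
\]
and this bound is less than $\omega$ and does not depend on $s_j$. Choosing the $s_j$ successively large enough, we make it at most $\ell(s_j)\le\ell(s_i+s_j-L)$. This gives a $(k,L)$-ladder, a contradiction.

\subsection{Superadditivity}

Take an $(m,L)$-ladder with $m$ maximal, so that $1\le m<k$, and let $M$ be the largest of its potentials $a_i,b_i$. Suppose that some $u,v\ge L$ satisfy $\ell(u+v)\le\ell(u)+\ell(v)-2M$. Choose $a\le\ell(u)-M$ and $b\le\ell(v)-M$ with $a+b=\ell(u+v)$. Then
\[
a+b_j\le\ell(u)\le\ell(u+v_j-L),\qquad a_i+b\le\ell(v)\le\ell(u_i+v-L),
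\]
so the pair $(u,v)$ extends the ladder, which is impossible.

Hence the increasing function $\chi=\ell-2M$ is superadditive on $[L,\infty)$. For $t\ge s\ge L$ we get $\chi(t)\ge\lfloor t/s\rfloor\chi(s)$. As in Fekete's lemma, it follows that
\begin{equation}\label{eq:fek}
\lim_{t\to\infty}\frac{\ell(t)}t=\kappa:=\sup_{s\ge L}\frac{\chi(s)}s,\qquad \ell(s)\le\kappa s+2M\quad(s\ge L).
\end{equation}
Since $\ell$ is unbounded, $\kappa\in(0,\infty]$.

\subsection{A logarithmic barrier}

Set $\gamma=192k^2L$ and $\Gamma(s)=s-\gamma\log s$. We claim that for $A>0$ and $s_0\ge\gamma$, the minimum of $\ell-A\Gamma$ on $[s_0/2,3s_0/2]$ is not attained at $s_0$. Suppose that it is, and put
\[
u_i=\frac{s_0}2+\frac{is_0}{4k},\qquad v_i=\frac{s_0}2-\frac{is_0}{4k}\qquad(1\le i\le k).
\]
These numbers are at least $s_0/4\ge L$, and $u_i+v_i=s_0$. For $i\ne j$ we have $u_i+v_j-L=s_0(1+z)$, where
\[
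z=\frac{i-j}{4k}-\frac L{s_0},\qquad\frac1{8k}\le|z|\le\frac12 .
\]
On this range $\log(1+z)\le z-z^2/3$. Therefore
\[
\Gamma(s_0(1+z))-\Gamma(s_0)\ge(s_0-\gamma)z+\frac{\gamma z^2}3\ge(s_0-\gamma)\frac{i-j}{4k}-L+\frac\gamma{192k^2}=(s_0-\gamma)\frac{i-j}{4k}.
\]
By minimality at $s_0$, we get $\ell(u_i+v_j-L)\ge\ell(s_0)+\beta(i-j)$ with $\beta=A(s_0-\gamma)/(4k)$. So we have a $(k,L)$-ladder with potentials $a_i=\ell(s_0)+\beta i$ and $b_j=-\beta j$. This contradiction proves the claim.

Now let $T\ge\gamma$ and $0<A<\kappa$. The function $\ell-A\Gamma$ tends to $+\infty$, so it attains its minimum on $[T,\infty)$. By the claim, it does so in $[T,2T]$:
\begin{equation}\label{eq:bar}
\ell(s)-A\Gamma(s)\ge\min_{[T,2T]}(\ell-A\Gamma)\qquad(s\ge T).
\end{equation}
The function $\Gamma$ is strictly increasing on $[\gamma,\infty)$. Taking $s=3T$ gives
\[
\ell(3T)-\ell(T)\ge A\big(\Gamma(3T)-\Gamma(2T)\big),
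\]
which bounds $A$. Thus $\kappa<\infty$. Letting $A\uparrow\kappa$ in \eqref{eq:bar}, we obtain
\begin{equation}\label{eq:log}
\delta(s)\le\max_{[T,2T]}\delta+\kappa\gamma\log\frac sT\qquad(s\ge T\ge\gamma).
\end{equation}
The lower bound in (i) follows from \eqref{eq:fek}, and the upper bound from \eqref{eq:log} with $T=\gamma$. Integrating $\phi'(t)=\kappa\log t-\delta(\log t)$ gives the expansion of $\phi$.

\subsection{Monotone remainders}

Assume the hypotheses of (ii), and suppose that $\phi$ is tame. Then $\delta$ is bounded below by (i). If $\delta$ is eventually nonincreasing, it is bounded and there is nothing more to prove. If it is eventually nondecreasing, \eqref{eq:log} with $T=s/2$, applied at the point $2s$, gives $\delta(2s)\le\delta(s)+\kappa\gamma\log4$ for large $s$. Continuity deals with the remaining $s$.

Conversely, suppose that the two conditions of (ii) hold. As $\delta$ is eventually monotone and bounded below, there is a constant $B$ such that
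\[
\delta(s)\le\delta(s')+B\quad(0\le s\le s'),\qquad\delta(2s)\le\delta(s)+B\quad(s\ge0).
\]
For two pairs of a ladder, \eqref{eq:lcyc} reads
\begin{equation}\label{eq:two}
2\kappa L\le\delta(u_1+v_1)+\delta(u_2+v_2)-\delta(u_1+v_2-L)-\delta(u_2+v_1-L).
\end{equation}
Among the three pairs of a $(3,L)$-ladder, two satisfy $u_i\ge v_i$ or two satisfy $v_i\ge u_i$. By symmetry assume that $u_i\ge v_i$ for $i=1,2$. Then
\[
\delta(u_i+v_i)\le\delta(2u_i)+B\le\delta(u_i)+2B,\qquad\delta(u_i+v_j-L)\ge\delta(u_i)-B .
\]
So \eqref{eq:two} gives $2\kappa L\le6B$. There is no $(3,L)$-ladder for larger $L$, and $\rk\phi\le2$.

\subsection{Rank one}

If $\delta$ is bounded, \eqref{eq:two} bounds $L$, so $\rk\phi=1$. Conversely, suppose that there is no $(2,L)$-ladder. By (i), $\kappa$ exists and $\delta$ is bounded below. For $s\ge0$, the pairs $(L,s+2L)$ and $(s+2L,L)$ must violate \eqref{eq:lcyc}, that is,
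\[
2\ell(s+3L)>\ell(L)+\ell(2s+3L).
\]
The function $\rho(s)=\ell(s+3L)-\ell(L)$ thus satisfies $\rho(2s)\le2\rho(s)$. Iterating as in Hyers' method \cite{Hy},
\[
\rho(s)\ge\lim_{n\to\infty}2^{-n}\rho(2^ns)=\kappa s .
\]
Hence $\delta$ is also bounded above.

For every other $\phi$ we have $\rk\phi\ge2$. Indetermination copulas are mixtures of two product laws, so Property~\ref{prop:mix} and Remark~\ref{rem:cop} give the last assertion of (iii). \qed

\end{document}
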